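# Ideals Determine the Complexity of Learning Bayesian Networks with Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about the order of $n$ variables can be written as a directed acyclic graph $D$, and an optimal Bayesian network that obeys it is found by dynamic programming over the $i(D)$ ideals of $D$. We show that this count governs the complexity of learning for *every* constraint graph. First, for each $\varepsilon>0$ there is a constant in-degree bound at which every pure dynamic program, even one tailored to $D$, needs $i(D)^{1-\varepsilon}/n^{O(1)}$ operations. This bound is unconditional. Second, under a non-uniform version of FPT $\neq$ W[1], optimization, counting, and sampling take polynomial time on a class of precedence constraint graphs if and only if the class has polynomially many ideals. The condition is also necessary for positive and negative ancestral constraints. Finally, the same condition characterizes, without assumptions, the classes that have linear programs of polynomial size. The proofs rest on new decomposition theorems for partial orders, which we derive from Gilmer's entropy inequality for unions of random sets.

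## 1 INTRODUCTION

Score-based learning of a Bayesian network is NP-hard (Chickering, 1995), and the classical exact algorithms visit all $2^n$ subsets of the nodes (Ott et al., 2004; Silander and Myllymäki, 2006). Knowing that some variables precede others reduces this work. If the knowledge is collected into a directed acyclic graph (DAG) $D$, then only the *ideals* of $D$, the node sets closed under taking ancestors, need to be visited (Steiner, 1990; Parviainen and Koivisto, 2013). We denote their number by $i(D)$.

Harviainen and Parviainen (2025) extended this approach to counting and sampling. They also studied constraints that require or forbid directed paths. They found several tractable classes of constraint graphs, conjectured W[1]-hardness in the path cover number, and left open where tractability ends. All of their algorithms pay for the number of ideals, and they remarked that a sublinear dependence on it appears hard to achieve.

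This raises a question that worst-case hardness cannot answer: is there *any* kind of precedence knowledge that leaves many ideals and still makes learning easy? For other sequencing problems there is. Weighted completion time, for example, can be minimized in polynomial time under all series-parallel orders (Lawler, 1978). For inference and constraint satisfaction, the analogous question led to the theorems that single out treewidth (Grohe, 2007; Chandrasekaran et al., 2008; Marx, 2010). The number of ideals is known to play such a role for the query complexity of searching a partial order (Linial and Saks, 1985).

For learning, the lower bounds we know of concern particular constraint graphs. When $D$ has no edges, Jerrum and Snir (1982) give an exponential bound for monotone computations over directed spanning trees, and Harviainen et al. (2025) give a bound based on the strong exponential time hypothesis. Negative constraints are NP-hard on two chains (Harviainen and Parviainen, 2025). Since the exponential time hypothesis has recently been refuted (OpenAI, 2026), with subexponential algorithms for several ordering problems following (Tan, 2027), we rely only on the hardness of finding cliques, or on no assumption at all.

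In this paper, we answer the question in the negative. Our first result concerns *pure dynamic programs*, which combine local scores by maximization, addition, and multiplication. For every $D$, the recurrence over ideals is optimal among them up to a factor $i(D)^{\varepsilon}n^{O(1)}$, already for parent sets of constant size. Our second result concerns arbitrary algorithms and identifies the tractable classes of precedence constraints as those with polynomially many ideals. Its hardness part covers all three types of ancestral constraints. Thus any class that is tractable for positive or negative constraints is tractable for precedence constraints, which explains the observation of Harviainen and Parviainen that this type seems the easiest. Table 1 collects the results.

Table 1: Results for precedence constraints. Here $L$ is the input length and $d=d(\varepsilon)$ is the in-degree bound. The first lower bound holds for every $D$. The other two hold for every class that does not have polynomially many ideals. The upper bounds follow from earlier work.

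| Model | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| Pure dynamic programs | $O(i(D)\,n^{d+1})$ | $i(D)^{1-\varepsilon}/n^{O(1)}$ (Thm. 9) | none |
| All algorithms | $(i(D)L)^{O(1)}$ | not $i(D)^{o(1)}L^{O(1)}$ (Thm. 11) | Hypothesis C (Sec. 2.4) |
| Linear programs | $i(D)L$ | superpolynomial (Cor. 12) | none |

The difficulty is that we know nothing about $D$ except its number of ideals. A natural plan is to find many mutually incomparable chains in $D$ and encode a hard problem in them. This plan fails: some orders have superpolynomially many ideals although every such family of chains has only polynomially many (Appendix A). Instead, we prove that an order with many ideals contains mutually incomparable *sets* that each have many ideals. This parallels theorems of Fox (2006) and Fox and Pham (2024), where sets are measured by cardinality. We also prove that boundedly many sets, each with few ideals, account for nearly all of $\log i(D)$. The key ingredient in both is the inequality that Gilmer (2022) introduced for the union-closed sets conjecture.

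## 2 PRELIMINARIES

We first fix the learning problems, then collect basic facts about ideals and entropy, and finally specify the models of computation. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Bayesian Networks and Ancestral Constraints

Let $N$ be a set of $n\ge1$ nodes. For a DAG $G$ on $N$, let $G_v$ be the parent set of $v$. The score of $G$ is $s(G)=\prod_{v\in N}s_v(G_v)$, where the *local scores* $s_v(\cdot)$ are nonnegative. The input lists only the non-zero local scores, in binary.

A constraint graph is a DAG $D$ on $N$, with parent sets $D_v$. Following Harviainen and Parviainen (2025), a DAG $G$ satisfies $D$

- as a *positive ancestral constraint graph* (PACG) if, for every edge $u\to v$ of $D$, there is a directed path from $u$ to $v$ in $G$;
- as a *precedence constraint graph* (PCG) if the union of $G$ and $D$ is acyclic;
- as a *negative ancestral constraint graph* (NACG) if, for every edge $u\to v$ of $D$, there is no directed path from $v$ to $u$ in $G$.

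Each condition implies the next. Among the DAGs that satisfy $D$, *optimization* asks for one of maximum score, *counting* for the sum of the scores, and *sampling* for one drawn with probability proportional to its score.

### 2.2 Ideals

Write $u\prec v$ if $D$ has a nonempty directed path from $u$ to $v$. Every subset $U\subseteq N$ inherits this order. A set $X\subseteq U$ is an *ideal of $U$* if $u\in U$, $v\in X$, and $u\prec v$ imply $u\in X$. Let $i(U)$ be the number of ideals of $U$, and put $i(D)=i(N)$. Throughout,
$$f(U)=\log i(U),\qquad F=f(N),\qquad \lambda=\log(n+1).$$
A class of DAGs has *polynomially many ideals* if, for some $c$, all its members satisfy $i(D)\le(n+1)^c$.

The *width* of $U$ is the size of its largest antichain. Two sets are *unrelated* if they are disjoint and no node of one is comparable to a node of the other. We use four elementary facts.

**(P1)** If $U\subseteq W$, the ideals of $U$ are exactly the sets $X\cap U$ with $X$ an ideal of $W$. Hence $f$ is monotone and subadditive, and adding one node increases it by at most 1.

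**(P2)** If $U$ and $W$ are unrelated, the union of an ideal of $U$ and an ideal of $W$ is an ideal of $U\cup W$. Hence $f(U\cup W)=f(U)+f(W)$.

**(P3)** Ideals correspond bijectively to antichains, so the width $w$ of $U$ is at most $f(U)$. The set $U$ can be partitioned into $w$ chains (Dilworth, 1950), so $f(U)\le w\lambda$.

**(P4)** If $X$ and $M$ are ideals of $U$, then $X\setminus M$ and $M\setminus X$ are unrelated.

All the networks that we construct are subgraphs of the following graph.

**Lemma 1.** *Let $T=\{t_1,\dots,t_q\}$ be a nonempty antichain unrelated to $V\subseteq N$, and let $X$ be an ideal of $V$. Add to $D$ the path $t_1\to\dots\to t_q$, all edges from $X$ to $T$, and all edges from $t_q$ to $V\setminus X$. The resulting graph is acyclic.*

*Proof.* Let $Y$ be the smallest ideal of $N$ containing $X\cup T$. The nodes of $T$ are maximal in $Y$, and $Y\cap V=X$. List first $Y\setminus T$, then $t_1,\dots,t_q$, and then $N\setminus Y$, using a topological order of $D$ within the first and last blocks. Every edge points forward. □

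### 2.3 Entropy

We write $H$ for Shannon entropy and $H_2$ for the binary entropy function. For $w\le F$ and $0<\eta\le1/2$, we have the standard estimate
$$\sum_{j\le\eta F}\binom wj\le 2^{H_2(\eta)F}.\tag{1}$$
Indeed, with $x=\eta/(1-\eta)$ the sum is at most $x^{-\eta F}(1+x)^F$.

Gilmer (2022, Theorem 1) proved the following. If $Y$ and $Y'$ are independent, identically distributed subsets of a finite set, and every element lies in $Y$ with probability at most $0.01$, then $H(Y\cup Y')\ge1.26\,H(Y)$. We use it in an iterated form.

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property. If $Y$ is a random member of a union-closed family $\mathcal F$ of subsets of a finite set, and every element lies in $Y$ with probability at most $\delta$, then $H(Y)\le\varepsilon\log|\mathcal F|$.*

*Proof.* Choose an integer $r\ge1$ with $1.26^{-r}\le\varepsilon$, and let $\delta=0.01\cdot2^{-r}$. For $j\le r$, the union of $2^j$ independent copies of $Y$ contains each element with probability at most $0.01$. The union of $2^r$ copies therefore has entropy at least $1.26^rH(Y)$. It belongs to $\mathcal F$, so its entropy is at most $\log|\mathcal F|$. □

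### 2.4 Models of Computation

Fix a PCG $D$ and an in-degree bound $d$. Call a DAG *feasible* if it satisfies $D$ and all its parent sets have size at most $d$. A *pure dynamic program for $(D,d)$* is a circuit with binary gates $\max$, $+$, and $\times$. Its inputs are positive constants and the scores $s_v(P)$ with $|P|\le d$. For all positive scores, its output must be within a fixed factor of the maximum score of a feasible DAG. The factor may depend arbitrarily on the circuit. The *size* is the number of gates, including inputs.

Such circuits are the usual model of dynamic programming (Jerrum and Snir, 1982; Jukna, 2015). Our definition covers exact optimization, approximation, and subtraction-free counting. The known recurrence over ideals,
$$\operatorname{opt}(X)=\max_{v\text{ maximal in }X}\ \operatorname{opt}(X\setminus\{v\})\cdot\max_{P\subseteq X\setminus\{v\},\,|P|\le d}s_v(P),\qquad\operatorname{opt}(\emptyset)=1,\tag{2}$$
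is a pure dynamic program of size $O(i(D)\,n^{d+1})$.

For unrestricted algorithms we use the following assumption.

**Hypothesis C.** *For every $c$ there is $k$ such that, for all sufficiently large $m$, no Boolean circuit of size $m^c$ decides whether an $m$-vertex graph has a $k$-clique.*

With "infinitely many $m$" in place of "all sufficiently large $m$", this is the non-uniform form of FPT $\neq$ W[1]. We use the stronger quantifier only because an arbitrary class of DAGs may skip most sizes.

## 3 SPLITTING A PARTIAL ORDER

Both decomposition theorems come from one lemma. It says that a bounded number of balanced unrelated pairs capture nearly everything that a set $U$ contributes to $f$. The additional set $R$ will let us apply the lemma repeatedly.

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $t=t(\varepsilon)\ge1$ such that the following holds for every $D$ and all $R,U\subseteq N$. There are sets $A_1,B_1,\dots,A_t,B_t\subseteq U$ such that, for each $j$, the sets $A_j$ and $B_j$ are unrelated and $|f(A_j)-f(B_j)|\le1$. Moreover, the union $W$ of all $2t$ sets satisfies*
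$$f(R\cup W)\ge f(R\cup U)-\varepsilon f(U)-\lambda.$$

*Proof.* Take $\delta$ from Lemma 2 for $\varepsilon/3$, and choose $t$ with $(1-\delta)^t\le\varepsilon/3$.

*Balancing.* Let $\emptyset=M_0\subset M_1\subset\dots\subset M_{|U|}=U$ be the prefixes of a linear extension of $U$. For an ideal $X$ of $U$, consider
$$f(X\setminus M_j)-f(M_j\setminus X).$$
This quantity is nonnegative at $j=0$ and nonpositive at $j=|U|$. Each step changes exactly one of the two sets by one node, so by (P1) it changes the quantity by at most 1. Hence its absolute value is at most 1 for some $j$, and we then say that $X$ is *balanced at $M_j$*.

There are at most $n+1$ prefixes. So for some prefix $M$, at least $i(R\cup U)/(n+1)$ ideals $Z$ of $R\cup U$ have $Z\cap U$ balanced at $M$. Let $Z$ be uniformly distributed over these ideals. Then
$$H(Z)\ge f(R\cup U)-\lambda.\tag{3}$$
Let $Y$ be the symmetric difference of $Z\cap U$ and $M$. Put $U_0=\{v\in U:\Pr(v\in Y)\le\delta\}$ and $U_1=U\setminus U_0$.

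*Nodes that rarely differ from $M$.* The set $Y\cap(U_0\setminus M)$ is an ideal of $U_0\setminus M$. The set $Y\cap U_0\cap M$ is the complement of an ideal of $U_0\cap M$. Ideals form a union-closed family, and so do their complements. Both families here have at most $i(U)$ members. The two sets determine $Z\cap U_0$, so Lemma 2 gives
$$H(Z\cap U_0)\le\tfrac{2\varepsilon}3f(U).\tag{4}$$

*The other nodes.* Order $U_1$ arbitrarily. Let $h_v$ be the entropy of the indicator of $v\in Z$, conditioned on the indicators of the earlier nodes of $U_1$. Then $\sum_vh_v=H(Z\cap U_1)\le f(U)$. For any fixed $W\subseteq U$, the chain rule gives
$$H(Z\cap U_1\mid Z\cap W)\le\sum_{v\in U_1\setminus W}h_v.$$
Draw independent copies $Y_1,\dots,Y_t$ of $Y$ and let $W$ be their union. Each node of $U_1$ is outside $W$ with probability at most $(1-\delta)^t\le\varepsilon/3$. We can therefore fix outcomes $Y_1,\dots,Y_t$ for which
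$$H(Z\cap U_1\mid Z\cap W)\le\tfrac\varepsilon3f(U).\tag{5}$$

Set $A_j=Y_j\setminus M$ and $B_j=Y_j\cap M$. These sets equal $X\setminus M$ and $M\setminus X$ for an ideal $X$ balanced at $M$. They are thus unrelated by (P4), and $|f(A_j)-f(B_j)|\le1$. Finally, $Z\cap(R\cup W)$ is an ideal of $R\cup W$, so
$$H(Z)\le f(R\cup W)+H(Z\cap U_0)+H(Z\cap U_1\mid Z\cap W).$$
Combining this with (3)–(5) completes the proof. □

Keeping only the best pair gives the first decomposition.

**Theorem 4.** *For every $k$ there is $C=k^{O(1)}$ such that every $D$ with $i(D)\ge(n+1)^C$ has $k$ pairwise unrelated node sets, each with at least $i(D)^{1/C}$ ideals.*

*Proof.* Let $t=t(1/4)$ and suppose that $f(U)\ge4t\lambda$. Lemma 3 with $R=\emptyset$ and subadditivity give
$$\sum_{j=1}^t\big(f(A_j)+f(B_j)\big)\ge\tfrac34f(U)-\lambda\ge\tfrac12f(U).$$
For some $j$, both $f(A_j)$ and $f(B_j)$ are then at least $f(U)/(4t)-1/2\ge f(U)/(8t)$.

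Put $\ell=\lceil\log k\rceil$ and $C=(8t)^\ell$. Starting from $N$, split every current set in this way for $\ell$ rounds. Since $F\ge C\lambda$, every set to be split has $f(U)\ge8t\lambda$. We obtain $2^\ell\ge k$ pairwise unrelated sets, each with $f\ge F/C$. □

Theorem 4 may discard most of $F$. Keeping all the pairs preserves nearly all of it, although the resulting sets may be related.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $K$ such that every $D$ has disjoint, possibly empty, node sets $V_1,\dots,V_K$ with*
$$f(V_j)\le\varepsilon F+1\ \text{ for all }j,\qquad f(V_1\cup\dots\cup V_K)\ge(1-\varepsilon)F-K\lambda.$$

*Proof.* Let $\ell=\lceil\log(1/\varepsilon)\rceil$. We maintain a list that, after $r$ rounds, consists of $K_r$ sets with $f\le2^{-r}F+1$. Initially it contains only $N$, and $K_0=1$.

In the next round, put $\varepsilon_r=\varepsilon/(\ell K_r)$ and process the $K_r$ sets one at a time. To process $U$, apply Lemma 3 with error $\varepsilon_r$ and with $R$ the union of all other sets currently on the list. Replace $U$ by the resulting sets. By (P2), $f(A_j)+f(B_j)\le f(U)$, so every new set has
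$$f\le\frac{f(U)+1}2\le2^{-r-1}F+1.$$
The new length $K_{r+1}=2t(\varepsilon_r)K_r$ does not depend on $D$. During the round, the value of $f$ on the union of the list drops by at most $\varepsilon F/\ell+K_r\lambda$.

Take $K=K_\ell$. Since $K_0+\dots+K_{\ell-1}\le K$, both inequalities hold after $\ell$ rounds. Removing repeated nodes makes the sets disjoint and preserves their union. □

## 4 PURE DYNAMIC PROGRAMMING

We will encode many ideals as sparse networks and show that one gate can serve only a few of them. In the network for an ideal $X$, the nodes of a fixed antichain $T$ take parents from $X$, and the last node of $T$ becomes a parent of the nodes outside $X$. Mixing the networks of two different ideals will then usually create a cycle.

### 4.1 Three Tools

Constant in-degree requires $|T|$ to be at least proportional to the number of chains from which $T$ takes parents. Theorem 5 lets us reserve such an antichain at little cost.

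**Lemma 6.** *For every $\varepsilon\in(0,1)$ there is an integer $K$ such that every $D$ has an antichain $T$ and a set $V$ unrelated to $T$, where $V$ has width at most $K|T|$ and $f(V)\ge(1-\varepsilon)F-K\lambda$.*

*Proof.* Choose $\eta\in(0,1/2]$ with $2\eta+H_2(\eta)\le\varepsilon$. Apply Theorem 5 with $\eta$ to obtain sets $V_1,\dots,V_J$ with union $U$. By (P3), partition $U$ into at most $F$ chains.

To every antichain $B\subseteq U$ we attach a pair $(T_B,\Gamma_B)$. Let $T_B$ be a largest of the sets $B\cap V_j$. If $|B|\le\eta F$, let $\Gamma_B$ be the set of chains that meet $B$. Otherwise, let $\Gamma_B$ consist of all the chains. In both cases,
$$|\Gamma_B|\le|B|/\eta\le(J/\eta)\,|T_B|.$$
The set $T_B$ is an antichain of some $V_j$, so it has at most $J2^{\eta F+1}$ possible values. By (1), $\Gamma_B$ has at most $2^{H_2(\eta)F+1}$ possible values.

Let $(T,\Gamma)$ be the most frequent pair. Let $V$ consist of the nodes on the chains of $\Gamma$ that lie outside $T$ and are incomparable to every node of $T$. The antichains $B$ with this pair yield distinct antichains $B\setminus T$ of $V$. Hence
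$$f(V)\ge f(U)-(\eta+H_2(\eta))F-\log J-2\ge(1-\varepsilon)F-J\lambda-\log J-2.$$
The width of $V$ is at most $|\Gamma|$. Thus $K=\lceil J/\eta\rceil+2$ suffices. □

Next, a standard random construction spreads parents over $T$ so that most of them occur on both sides of any balanced partition.

**Lemma 7.** *For every integer $K\ge1$ and every $\gamma>0$ there is $\Delta$ with the following property. For any set $T$ of size $q\ge1$, there is a bipartite graph between $T$ and $(K+1)q$ slots in which every node of $T$ has degree at most $\Delta$. Whenever $T$ is split into two parts of size at least $q/3$, all but at most $\gamma q$ slots have a neighbor in each part.*

*Proof.* Choose an integer $r$ with $(5/6)^{r\gamma/2}<2^{-(K+2)}$. Join each slot to $r$ independent uniform nodes of $T$. Fix a set of at least $q/6$ nodes and a set of at least $\gamma q/2$ slots. The probability that no edge joins them is at most $(5/6)^{r\gamma q/2}$. There are at most $2^{(K+2)q}$ such pairs of sets, so in some outcome every such pair is joined by an edge.

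Let $\Delta=6r(K+1)$. Fewer than $q/6$ nodes of $T$ have degree above $\Delta$; delete their edges. A part of size at least $q/3$ contains at least $q/6$ unaffected nodes, so fewer than $\gamma q/2$ slots have no neighbor in it. □

The last tool is the usual exchange argument for monotone circuits (cf. Jerrum and Snir, 1982; Jukna, 2015).

**Lemma 8.** *Consider a pure dynamic program for $(D,d)$ and a set $T\subseteq N$ of size $q\ge2$. We can assign a gate $g(G)$ to each feasible DAG $G$, and a set $Q_g\subseteq N$ with $q/3\le|Q_g\cap T|\le2q/3$ to each assigned gate $g$, so that the following holds. If $g(G)=g(G')=g$, then taking the parent sets of the nodes in $Q_g$ from $G$ and all others from $G'$ gives an acyclic graph.*

*Proof.* Associate with each gate $g$ a set $\mathcal M(g)$ of exponent vectors, indexed by the pairs $(v,P)$. A score input has its unit vector and a constant has the zero vector. A $\max$ or $+$ gate takes the union of the sets of its two inputs, and a $\times$ gate takes all pairwise sums. By induction, the value of $g$ is within a fixed factor of $\max_{\alpha\in\mathcal M(g)}s^\alpha$.

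Let $\chi(G,Q)$ be the indicator vector of the pairs $(v,G_v)$ with $v\in Q$, and let $\mathcal M$ be the set of the output gate. For a real vector $x$, substitute $s=2^{\tau x}$ coordinatewise and let $\tau\to\infty$. This gives
$$\max_{\alpha\in\mathcal M}\langle\alpha,x\rangle=\max_{G\text{ feasible}}\langle\chi(G,N),x\rangle.$$
The two sets of vectors therefore have the same convex hull. The only integer points of a $0/1$ polytope are its vertices, so $\mathcal M=\{\chi(G,N):G\text{ feasible}\}$.

Given a feasible $G$, we walk down from the output, maintaining a gate $g$ and a set $Q$ with
$$\chi(G,Q)\in\mathcal M(g),\qquad\chi(G,N\setminus Q)+\mathcal M(g)\subseteq\mathcal M.\tag{6}$$
Initially $Q=N$. At a $\max$ or $+$ gate, move to an input whose set contains $\chi(G,Q)$. At a $\times$ gate, there is a partition $Q=Q_1\cup Q_2$ such that $\chi(G,Q_1)$ and $\chi(G,Q_2)$ belong to the sets of the two inputs. Move to an input whose part contains at least half of $Q\cap T$, and replace $Q$ by that part. Both moves preserve (6).

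Stop as soon as $|Q\cap T|\le2q/3$. This happens at the latest at an input of the circuit, where $|Q|\le1$. At that moment $|Q\cap T|>q/3$. Let $g(G)$ be the current gate $g$. By (6), every vector of $\mathcal M(g)$ selects parent sets for exactly the nodes of $Q$. Hence $Q$ depends only on $g$, and we call it $Q_g$. If also $g(G')=g$, then (6) gives $\chi(G,Q_g)+\chi(G',N\setminus Q_g)\in\mathcal M$, so this vector describes a feasible DAG. □

### 4.2 The Lower Bound

A few chains of $V$ may carry most of the information in an ideal, and the exceptional slots of Lemma 7 could belong to exactly those chains. We therefore give each chain a number of slots proportional to its information content.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there are $d_0$ and $c$ such that, for every PCG $D$ on $n$ nodes and every $d\ge d_0$, every pure dynamic program for $(D,d)$ has size at least*
$$\frac{i(D)^{1-\varepsilon}}{(n+1)^c}.$$

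*Proof.* Apply Lemma 6 with $\varepsilon/2$ to obtain $K$, $V$, and $T=\{t_1,\dots,t_q\}$. Choose $\gamma\in(0,1/2]$ with $\gamma+H_2(\gamma)\le\varepsilon/2$, and take $\Delta$ from Lemma 7. Set $d_0=\Delta+1$ and $c=2K$.

If $q\le1$, then $f(V)\le K\lambda$ by (P3). Thus $(1-\varepsilon/2)F\le2K\lambda$, and the claimed bound is at most 1. So assume $q\ge2$, and fix the bipartite graph of Lemma 7. By (P3), we have $q\le F$, and we can partition $V$ into chains $C_1,\dots,C_w$ with $w\le\min\{Kq,F\}$.

*The networks.* Let $Z$ be a uniformly random ideal of $V$. For an ideal $X$ of $V$, define
$$h_a(X)=-\log\Pr\big(Z\cap C_a=X\cap C_a\ \big|\ Z\cap C_b=X\cap C_b\text{ for all }b<a\big).$$
These numbers are nonnegative, and $\sum_ah_a(X)=f(V)\le F$. For each $X$, allocate disjoint sets of slots to the chains, giving $1+\lfloor q\,h_a(X)/F\rfloor$ slots to $C_a$. This uses at most $w+q\le(K+1)q$ slots.

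The graph $G^X$ has the following edges:

- the path $t_1\to\dots\to t_q$;
- an edge from $t_q$ to each node of $V\setminus X$;
- for each $a$ with $X\cap C_a\neq\emptyset$, an edge from the top node of $X\cap C_a$ to each node of $T$ adjacent to a slot of $C_a$.

Its in-degree is at most $\Delta+1$, and it satisfies $D$ by Lemma 1. So it is feasible.

Let $g=g(G^X)$ be its gate from Lemma 8. Call a slot *good* if it has neighbors both inside and outside $Q_g$. Let $E$ be the set of indices $a$ such that no slot allocated to $C_a$ for $X$ is good. At most $\gamma q$ slots are not good, and $C_a$ has at least $\max\{1,\,q\,h_a(X)/F\}$ slots. Therefore
$$|E|\le\gamma F,\qquad\sum_{a\in E}h_a(X)\le\gamma F.\tag{7}$$
Call $(g,E)$ the *label* of $X$.

*Ideals with the same label agree outside $E$.* Suppose that $X$ and $X'$ have label $(g,E)$ and differ on $C_a$ for some $a\notin E$. Both meet $C_a$ in an initial segment. By symmetry, assume that the segment of $X$ is longer, and let $u$ be its top node. Then $u\notin X'$, so $G^{X'}$ contains the edge $t_q\to u$.

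In the allocation for $X$, the chain $C_a$ has a good slot. Hence $G^X$ contains an edge $u\to t_j$ such that exactly one of $u$ and $t_j$ lies in $Q_g$. Take the parent sets on the side of $u$ from $G^{X'}$, and those on the side of $t_j$ from $G^X$. The path through $T$ is present in both graphs, so the result contains the cycle
$$u\to t_j\to\dots\to t_q\to u.$$
This contradicts Lemma 8.

*Few ideals share a label.* Fix a label $(g,E)$ that occurs, and generate a random set chain by chain. For $a\notin E$, use the segment of $C_a$ common to all ideals with this label. For $a\in E$, draw the segment from the distribution of $Z\cap C_a$ conditioned on the segments chosen so far, aborting if the condition has probability zero. An ideal $X$ with this label is generated with probability
$$2^{-\sum_{a\in E}h_a(X)}\ge2^{-\gamma F},$$
by (7). So at most $2^{\gamma F}$ ideals have this label.

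By (1) and (7), each gate occurs in at most $2^{H_2(\gamma)F}$ labels. The number of gates is thus at least
$$2^{f(V)-(\gamma+H_2(\gamma))F}\ge2^{(1-\varepsilon)F-K\lambda}.\qquad\square$$

Together with (2), this shows that the exponent 1 of $i(D)$ is optimal. On no class with superpolynomially many ideals can pure dynamic programs have size $i(D)^{0.99}n^{O_d(1)}$ for every fixed $d$. The proof also applies to NACGs, since it uses only that the graphs $G^X$ are feasible and that feasible graphs are acyclic.

## 5 THE TRACTABLE CLASSES

We now turn to unrestricted algorithms. Theorem 4 provides room for a clique instance inside any constraint graph with many ideals.

### 5.1 Embedding Cliques

Fix $k\ge2$, let $q=\binom k2$, and let $C_k$ be the constant of Theorem 4 for $k+q$ sets. Suppose that $m\ge1$ and
$$i(D)\ge\big(m(n+1)\big)^{C_k}.\tag{8}$$
Then $D$ has $k+q$ pairwise unrelated sets with at least $m(n+1)$ ideals each. In particular, they are nonempty. Call the first $k$ of them $V_1,\dots,V_k$, and let $V$ be their union. Pick one node from each remaining set to form an antichain $T=\{t_1,\dots,t_q\}$ unrelated to $V$.

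An ideal has one of at most $n+1$ sizes, so each $V_a$ has $m$ distinct ideals $X_{a,1},\dots,X_{a,m}$ of a common size $r_a$. They represent the choices for the $a$th vertex of a clique. We associate the nodes of $T$ bijectively with the pairs $a<b$ in $[k]$. To make their choices consistent, we offer a bonus to each node that none of them selects, as in the proof of Theorem 8 of Harviainen and Parviainen (2025).

Given a simple graph on $[m]$, let $\beta=2^{n^2+2}$ and list the following local scores:

- If $t_j$ is associated with $a<b$, then for all $x,y\in[m]$ it has the parent set $D_{t_j}\cup\{t_{j-1}\}\cup X_{a,x}\cup X_{b,y}$, where $t_0$ is omitted. The score is $\beta$ if $x$ and $y$ are adjacent, and 1 otherwise.
- Each $v\in V$ has $s_v(D_v)=1$ and $s_v(D_v\cup\{t_q\})=\beta$.
- Every other node has $s_v(D_v)=1$.

The listed parent sets of a node are distinct because $T$ and $V$ are unrelated. There are at most $2n+qm^2$ of them in total. Every DAG of positive score contains $D$, so it satisfies $D$ under all three interpretations. Put $p=q+|V|-\sum_ar_a$.

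For $x=(x_1,\dots,x_k)\in[m]^k$, define $G(x)$ as follows. The node associated with $a<b$ selects $X_{a,x_a}$ and $X_{b,x_b}$. A node of $V$ takes $t_q$ as a parent exactly when it lies outside $\bigcup_aX_{a,x_a}$. This union is an ideal of $V$ by (P2), so $G(x)$ is acyclic by Lemma 1.

**Lemma 10.** *In a DAG of positive score, at most $p-q$ nodes of $V$ have $t_q$ as a parent, with equality exactly for the DAGs $G(x)$. The maximum score is $\beta^p$ if the graph has a $k$-clique, and at most $\beta^{p-1}$ otherwise.*

*Proof.* A DAG of positive score contains the path $t_1\to\dots\to t_q$. A parent of a node of $T$ therefore cannot have $t_q$ as a parent. The ideals selected from $V_a$ all have size $r_a$. Their union has at least $r_a$ nodes, with equality only if they coincide. This proves the first claim.

Consequently, every positive score is a power of $\beta$ with exponent at most $p$. The exponent $p$ is attained exactly by the DAGs $G(x)$ in which every node of $T$ scores $\beta$, that is, those for which $x_1,\dots,x_k$ are pairwise adjacent. □

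There are at most $2^{n^2}$ DAGs, so those of score below $\beta^p$ have total score at most $\beta^p/4$. The sum of all scores is thus at least $\beta^p$ exactly when there is a $k$-clique. In that case, a sampled DAG has score $\beta^p$ with probability at least $4/5$. Hence optimization, counting, and sampling each decide the clique instance.

### 5.2 General Algorithms

Part (a) of the following theorem restates the known algorithms, and part (b) is its converse. The term $o(1)$ tends to zero as $i(D)\to\infty$.

**Theorem 11.** *Let $\mathcal D$ be any class of DAGs.*

*(a) If $\mathcal D$ has polynomially many ideals, then optimization, counting, and sampling with a PCG from $\mathcal D$ take polynomial time.*

*(b) Otherwise, assuming Hypothesis C, none of the three problems with a PACG, a PCG, or a NACG from $\mathcal D$ can be solved in polynomial time, even on inputs with at most $n^3$ non-zero scores. Nor can any of them be solved on general inputs in time $i(D)^{o(1)}L^{O(1)}$.*

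*Proof.* The algorithms of Harviainen and Parviainen (2025, Sections 2.2, 3.1, and 4.1) run in time polynomial in $i(D)$ and $L$, which gives (a).

For (b), fix $k$. The class contains arbitrarily large graphs $D$ with $i(D)\ge(n+1)^{2C_k}$. For these, (8) holds with $m=n$. When $n$ is large, the instance of Section 5.1 has at most $n^3$ non-zero scores and length at most $n^5$.

Fix $D$ and the listed parent sets, and write all scores with the same number of bits. Each bit of the instance is then a constant, an adjacency bit, or a negated adjacency bit. A polynomial-time algorithm therefore gives circuits of size $m^c$ for $k$-clique for infinitely many $m$, where $c$ does not depend on $k$. For sampling, first repeat the algorithm $O(m^2)$ times and fix random bits that work for all $m$-vertex graphs (Adleman, 1978). As $k$ was arbitrary, Hypothesis C fails.

For the last claim, use the same graphs $D$ with $m=\lfloor i(D)^{1/(2C_k)}\rfloor\ge n+1$ (cf. Molter, 2026, for this style of argument). Condition (8) still holds. For fixed $k$ and large $m$, we have $L\le m^5$ and $i(D)^{o(1)}\le m$. We again obtain circuits of size $m^c$ with $c$ independent of $k$. □

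If $\mathcal D$ contains a graph of every size $n$ with $n^{\omega(1)}$ ideals, the proof gives circuits for all large $m$. The ordinary non-uniform form of FPT $\neq$ W[1] then suffices.

We can also choose $D$ ourselves, making each $V_a$ two disjoint paths of $m$ nodes and $T$ a set of isolated nodes. The reduction is then uniform, and both $D$ and its line graph have path cover number at most $2k+q$. So the W[1]-hardness conjectured by Harviainen and Parviainen (2025, Section 4) is a special case of the construction.

### 5.3 Linear Programs

Integer programming methods use one variable for each listed pair $(v,P)$ and optimize over the *family variable polytope* (Cussens et al., 2017). With a PCG $D$, this is the convex hull of the indicator vectors of the DAGs that satisfy $D$ and use only listed parent sets. Its *extension complexity* is the least number of inequalities in a linear program whose feasible region projects onto it.

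Extension complexity does not increase under taking faces or linear images. We also use that the correlation polytope $\operatorname{conv}\{yy^{\top}:y\in\{0,1\}^r\}$ has extension complexity at least $1.5^r$ (Kaibel and Weltge, 2015).

**Corollary 12.** *The family variable polytopes with PCGs from a class $\mathcal D$ have extension complexity polynomial in $n$ and the number of listed parent sets if and only if $\mathcal D$ has polynomially many ideals.*

*Proof.* Form a network on the ideals of $D$. It has an arc from $X$ to $X\cup\{v\}$, labeled $(v,P)$, whenever both sets are ideals, $v\notin X$, and $P\subseteq X$ is listed for $v$. The label sets of the paths from $\emptyset$ to $N$ are exactly the DAGs in question. The unit flow polytope thus projects onto the family variable polytope, and it has at most $i(D)$ inequalities per listed parent set.

Conversely, suppose that $\mathcal D$ does not have polynomially many ideals, and fix $k$. Use Section 5.1 with $m=2^b$, where $b=\lfloor\log n\rfloor$, on arbitrarily large members of $\mathcal D$. At most $n^3$ parent sets are listed. By Lemma 10, the DAGs $G(x)$ are the vertices of a face.

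Identify $x\in[m]^k$ with a string $y\in\{0,1\}^{kb}$. Each product $y_uy_v$ is determined by the parent set of one fixed node of $T$, so it is a linear function of that node's variables. The face therefore maps linearly onto the correlation polytope with $r=kb$. Its extension complexity is at least $1.5^{kb}\ge(n/2)^{k/2}$, and $k$ was arbitrary. □

## 6 CONCLUDING REMARKS

We showed that the number of ideals measures the difficulty of learning under precedence constraints for every constraint graph. It gives the size of the best pure dynamic program up to an arbitrarily small loss in the exponent. It also decides which classes have small linear programs and, under Hypothesis C, which have polynomial-time algorithms. Theorems 4 and 5 do not mention Bayesian networks and may be useful for other problems solved over ideals.

Several questions remain. Theorem 9 does not cover algorithms that subtract or branch on the scores, and for those the best exponent of $i(D)$ may be below 1. Theorem 11 uses parent sets of unbounded size, and all our lower bounds allow arbitrary local scores. It would be interesting to extend Theorem 11 to bounded in-degree, or to scores computed from data. An efficient algorithm for finding the sets of Theorem 4 would make its reduction uniform.

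Finally, for positive and negative ancestral constraints we proved only that polynomially many ideals are necessary. For negative constraints they are not sufficient, as two chains already give NP-hardness. Which classes with few ideals are tractable for these two types?

## A UNRELATED CHAINS DO NOT SUFFICE

We construct orders with $n^{\Omega(\log\log n)}$ ideals in which every union of pairwise unrelated chains has only $n^{O(1)}$ ideals. Theorem 11 therefore does not follow by embedding hard instances on disjoint paths.

Take a complete binary tree of height $\ell$ with $w=2^\ell$ leaves. Let $\rho_0=1$ and $\rho_j=2^{2^j}$ for $j\ge1$. For leaves $a$ and $b$ whose lowest common ancestor has height $j$, put $\rho(a,b)=\rho_j$. Then $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$.

The nodes of the order are the pairs $(a,x)$, where $a$ is a leaf and $x$ is an integer with $|x|\le\rho_\ell$. Set $(a,x)\prec(b,y)$ if $y-x\ge\rho(a,b)$. This is a partial order of width at most $w$, and $\log n=\Theta(w)$.

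*There are many ideals.* For every internal tree vertex of height $j$, choose an integer offset in $[0,\rho_j/4)$. Let $x_a$ be the sum of the offsets of the vertices that have $a$ in their right subtree. If $a\ne b$ have their lowest common ancestor at height $j$, then
$$|x_a-x_b|\le(\rho_1+\dots+\rho_j)/4<\rho_j.$$
So the nodes $(a,x_a)$ form an antichain. Each offset can be recovered by comparing the leftmost leaves of the two subtrees of its vertex. Hence
$$F\ge\sum_{j=1}^\ell\frac w{2^j}\,(2^j-2)\ge(\ell-2)w=\Omega(\log n\log\log n).$$

*Unrelated chains have few ideals.* Consider a chain of $r\ge4$ nodes, with bottom $(a,x)$ and top $(b,y)$. Some step of the chain increases the second coordinate by at least $\rho(a,b)$, so $y-x\ge\rho(a,b)+r-2$. Let $j$ be the largest integer with $r\ge2\rho_j+2$. Then $j<\ell$ and $\log(r+1)\le4\cdot2^j$.

Take any node $(c,z)$ with $\rho(a,c)\le\rho_j$. If $z\ge x+\rho_j$, it lies above the bottom of the chain. Otherwise $y-z>\rho(a,b)+\rho_j\ge\rho(c,b)$, and it lies below the top. Thus no chain unrelated to this one uses any of the $2^j$ leaves in the subtree of height $j$ containing $a$.

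In a family of pairwise unrelated chains, these subtrees are therefore disjoint. The chains with at least four nodes contribute at most $4w$ to $\sum\log(r+1)$. There are at most $w$ shorter chains, and each contributes at most 2. By (P2), the union of the family has at most $2^{6w}=n^{O(1)}$ ideals. □
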